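# The p-sparsity of ramp networks: to leading order in the accuracy, many ramps cost as much as one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poggio, Anselmi and Rosasco conjectured that the functions on which depth pays off are close to sparse polynomials. We measure sparsity by the number $Q_\epsilon(f)$ of squarings needed to compute a polynomial within $\epsilon$ of $f$ on a cube. Affine operations are free, real weights are unrestricted, and intermediate values may be reused. For a network of $s$ ramps (ReLUs), the known constructions use on the order of $s\log(1/\epsilon)$ squarings. We show that the ramps can share this cost. Every fixed ramp network that is not affine on the cube, of any width, depth and input dimension, has $Q_\epsilon=(1+o(1))\log_2(1/\epsilon)$ as $\epsilon\to0$. For any $\delta>0$ and small $\epsilon$, a layer of $s$ ramps with inputs in $[-1,1]$ can be evaluated to accuracy $\epsilon$ with $(1+\delta)\log_2(1/\epsilon)+O_\delta(s\log\log(1/\epsilon))$ squarings, while $\log_2(1/\epsilon)+s-O(1)$ are necessary. No such sharing is possible when ramps are used to approximate squares.

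## 1 Introduction

The memo [1] suggests that the advantage of deep networks hardly depends on their nonlinearity, and that it comes from *p-sparsity*: the target function is close to a polynomial of high degree built from few products. Its Conjecture 2 says, informally, that every function on which depth helps is of this kind. We determine how strong this statement can be made for ramp networks, taking the size of a quadratic network as the measure of sparsity. For a fixed network the answer is asymptotically exact. For growing networks of bounded depth, and for binary trees with nodes of bounded size, the worst-case cost is determined up to a doubly logarithmic factor.

## 2 Summary of argument

The question is how many squarings it takes to imitate $s$ ramps to $n$ bits of accuracy. Accuracy is measured relative to the scale of the weights, as specified in Section 4, and logarithms are in base 2. Replacing the ramps one at a time costs on the order of $sn$. The argument improves on this in four steps.

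- One ramp costs $n+O(\log^2 n)$ squarings (Theorem 1). The leading constant is optimal, because the degree must be of order $2^n$.

- A layer of $s$ ramps costs $(1+\delta)n+O_\delta(s\log n)$. It follows that a binary tree network of the kind studied in [1] costs $O((s+n)\log n)$ (Theorem 2).

- A network of any depth costs $(1+\delta)n+O_\delta(s^2\log(s+n))$ (Theorem 3). Thus a fixed non-affine ramp network is approximated by polynomials of nearly minimal degree $N$ that take only $(1+o(1))\log N$ squarings. Asymptotically, they are as sparse as the monomial $x^N$.

- A layer needs at least $n+s-O(1)$ squarings (Theorem 4). The saving requires polynomials that mix the inputs of unrelated ramps, and there is no analogous saving in the opposite direction (Propositions 1 and 2).

## 3 Previous work

Quadratic networks are studied in [2]. Later work related to p-sparsity [3, 4] mostly treats the direction opposite to the conjecture: sparse polynomials have small deep networks.

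Polynomial approximation of one ramp requires degree of order $1/\epsilon$ [5]. Newton–Schulz-type iterations achieve it with $O(\log(1/\epsilon))$ products, and this order is optimal [6]. The optimally scaled cubic iteration uses about $1.45\log(1/\epsilon)$ products [7]; see [8] for optimal compositions of other fixed degrees. Replacing each ramp by such an iteration, as in [9], already gives a weak form of the conjecture, with a factor $\log(1/\epsilon)$ per unit. If *division* is allowed, the factor drops to $\log\log(1/\epsilon)$ [11], which improves on [10]. We obtain that cost per unit in wide layers without division. We know of no earlier division-free bound that beats the order $s\log(1/\epsilon)$, or that has leading constant 1 even for a single ramp.

Several ingredients are classical. Savings from evaluating many copies of a function go back to Uhlig [12] for Boolean circuits and to Montgomery's batch inversion [13]. Reading the sizes of roots from ratios of coefficients is the Newton polygon idea [14]. We use the product tree for symmetric functions and the degree bound of [15], and the differentiation theorem of [16]. The alternation in Section 5.3 between long steps and a bounded number of events resembles the interior point method of Vavasis and Ye [17].

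## 4 Network components

Inputs lie in $[-1,1]^d$, and errors are measured in the uniform norm.

**Ramp networks.** Unit $i=1,\dots,s$ computes $|z_i|_+=\max(z_i,0)$, where $z_i$ is an affine function of $x$ and of the outputs of units in earlier layers. The depth $L$ is the number of layers. The output $f$ is an affine function of $x$ and of all the units. This covers convolution, average pooling and max-pooling, since $\max(a,b)=b+|a-b|_+$.

We normalize the network so that the absolute values of the coefficients of each $z_i$, bias included, sum to at most 1. Then $|z_i|\le1$ on the cube. The *scale* $\Lambda$ is the sum of the absolute values of the coefficients of the units in the output. Homogeneity of the ramp lets us normalize any network. If the original sums, including that of the output, are at most $B\ge1$, dividing layer $\ell$ by $B^\ell$ gives $\Lambda\le B^{L+1}$.

A *binary tree network* has $d=2^L$ inputs and $d-1$ nodes. Each node is a linear combination of $r$ ramps of affine functions of its two inputs.

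**Quadratic networks.** Each unit computes the square of an affine function of $x$ and of earlier units. Outputs are affine functions of $x$ and the units. Weights are arbitrary reals, and the *cost* is the number of units. A product costs two units, because $4ab=(a+b)^2-(a-b)^2$. We write $Q_\epsilon(f)$ for the least cost of approximating $f$ within $\epsilon$.

A network of cost $Q$ has degree at most $2^Q$ and at most $(Q+1)(Q+d+1)$ parameters. A polynomial of degree $N$ therefore always costs at least $\log N$, while a generic one requires $(Q+1)(Q+d+1)\ge\binom{d+N}{d}$.

**Switches.** The following standard component is used throughout.

**Lemma 1.** *For $0<\alpha,\eta\le1/4$ there is a polynomial $H_{\alpha,\eta}:[-1,1]\to[0,1]$, of cost $O(\log(1/\alpha)+\log\log(1/\eta))$, that is at most $\eta$ on $[-1,-\alpha]$ and at least $1-\eta$ on $[\alpha,1]$.*

*Proof.* The map $g(u)=(3u-u^3)/2$ is an odd increasing bijection of $[-1,1]$. On $[0,1/2]$ we have $g(u)\ge11u/8$, so $O(\log(1/\alpha))$ iterations take $\alpha$ above $1/2$. Moreover
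$$1-g(u)=\tfrac12(1-u)^2(2+u)\le\tfrac32(1-u)^2.$$
From then on the quantity $\frac32(1-u)\le\frac34$ is replaced at each iteration by at most its square. Take $H=(1+g\circ\dots\circ g)/2$. ∎

A switch gives a ramp through the following observation, for $|z|\le1$ and $\theta\in[0,1]$. If $\theta$ is within $2^{-n}$ of the indicator of $z>0$ whenever $|z|\ge2^{-n}$, then
$$\big|\theta z-|z|_+\big|\le2^{-n}\quad\text{and}\quad|\theta z|\le1.\tag{1}$$

By Lemma 1, a small output error $\eta$ is cheap. The expensive part is to amplify an input that may be as small as $2^{-n}$.

## 5 Why ramps can share their cost

### 5.1 One ramp takes one squaring per bit

We amplify by a binary search on the order of magnitude of the input. A Chebyshev polynomial tests whether the magnitude is below $2^{-t}$ with about $t$ squarings, and the lengths of the successive tests are halved.

**Lemma 2 (gain control).** *For every integer $T\ge1$ there is a polynomial $G_T$, of cost $T+O(\log^2(T+1))$, such that*
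$$\tfrac12\le G_T(a)\sqrt a\le1\qquad\text{for }4^{-T}\le a\le1.$$

*Proof.* For $T\le5$, use a fixed polynomial given by the Weierstrass theorem. For $T\ge6$ put
$$t=\lfloor T/2\rfloor,\qquad N=2^t,\qquad T'=T-t+2.$$
The Chebyshev polynomial $\mathsf C_N$ costs $t$ squarings, since $\mathsf C_{2k}=2\mathsf C_k^2-1$. It is bounded by 1 in absolute value on $[-1,1]$. For $u\ge0$,
$$1+N^2u\le\mathsf C_N(1+u)\le\cosh(N\sqrt{2u}).$$
The first inequality follows from convexity and $\mathsf C_N'(1)=N^2$. The second follows from $\mathsf C_N(\cosh y)=\cosh Ny$.

Hence $c(a)=\mathsf C_N(1+4^{-t}-a)$ takes values in $[-1,2.2]$ on $[0,1]$. It is at most 1 when $\sqrt a\ge2^{-t}$, and at least $7/4$ when $\sqrt a\le2^{-t-1}$. Define
$$w(a)=H_{1/12,\,2^{-t}}\Big(\frac{c(a)-5/4}{3}\Big),\qquad m(a)=\frac{1+2^t\,w(a)}2.$$
The multiplier $m$ costs $t+O(\log t)$ and takes values in $[1/2,2^t]$.

We claim that $2^{-T'}\le m(a)\sqrt a\le1$ on $[4^{-T},1]$.

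- If $\sqrt a\ge2^{-t}$, then $m\le1$. Otherwise $m\sqrt a\le2^t2^{-t}$. This gives the upper bound.
- If $\sqrt a\le2^{-t-1}$, then $m\ge2^{t-2}$, so $m\sqrt a\ge2^{t-2-T}=2^{-T'}$. Otherwise $m\sqrt a\ge2^{-t-2}\ge2^{-T'}$. This gives the lower bound.

We can therefore set
$$G_T(a)=m(a)\,G_{T'}\big(m(a)^2a\big).$$
This step costs $T-T'+O(\log T)$. Since $T'-5\le(T-5)/2$, the recursion ends after $O(\log T)$ steps. The terms $T-T'$ telescope, which gives the stated cost. ∎

Now let $|z|\le1$, and put $a=(z^2+4^{-n})/2$ and $\xi=z\,G_{n+1}(a)/2$. Then $\xi$ has the sign of $z$ and $|\xi|\le1$. If $|z|\ge2^{-n}$, then $|z|\ge\sqrt a$, so $|\xi|\ge1/4$. Applying (1) to $\theta=H_{1/4,\,2^{-n}}(\xi)$ proves the first result.

**Theorem 1.** *For integers $n\ge2$, the ramp can be approximated within $2^{-n}$ on $[-1,1]$ with $n+O(\log^2n)$ squarings.*

### 5.2 A wide layer pays for accuracy once

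If $s$ magnitudes in $[2^{-n},1]$ were sorted, each could be amplified starting from the gain found for its predecessor. The total amplification would be $2^n$, not $2^{sn}$. There are two obstacles: a polynomial cannot sort, and we do not know in advance where the large gaps in the list will be.

Symmetric functions remove the first obstacle. Adding a fixed geometric sequence to the list removes the second.

Write $e_k$ for the $k$-th elementary symmetric function, with $e_0=1$.

**Lemma 3.** *Let $b_1\ge\dots\ge b_M>0$, and let $E_{k,i}=\partial e_k/\partial b_i$. For $1\le i,k\le M$,*
$$b_iE_{k,i}\le e_k,\qquad E_{k,i}\le e_{k-1},\tag{2}$$
$$e_k\le Mb_kE_{k,k},\qquad e_{k-1}\le ME_{k,k}.\tag{3}$$
*In particular $b_k/M\le e_k/e_{k-1}\le Mb_k$.*

*Proof.* Give a set $S$ of indices the weight $\prod_{j\in S}b_j$. Then $b_iE_{k,i}$ is the total weight of the $k$-sets containing $i$, and $E_{k,i}$ is the total weight of the $(k-1)$-sets avoiding $i$. This gives (2).

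A $k$-set that avoids $k$ contains some $j>k$, and replacing $j$ by $k$ does not decrease its weight. A $(k-1)$-set that contains $k$ omits some $j<k$, and replacing $k$ by $j$ does not decrease its weight. In either case, each resulting set arises at most $M-1$ times. This gives (3). The last claim follows from (3) and the case $i=k$ of (2). ∎

Let $z_1,\dots,z_s\in[-1,1]$ be the inputs of a layer. Assume for now that $s\le n$, where $n\ge2$. Let $T\ge1$ be an integer, to be chosen below.

**Step 1: a list without large gaps.** Put $a_i=(z_i^2+4^{-n})/2\in[4^{-n-1},1]$. Append the constants $4^{-jT}$ for $0\le j\le(n+1)/T$. The resulting list has length
$$M\le s+1+(n+1)/T\le2n+2.$$
For the analysis only, denote its decreasing rearrangement by $b_1,\dots,b_M$. Then $b_1=1$. Also $b_{k+1}\ge4^{-T}b_k$, because a larger gap would contain one of the constants. Lemma 3 and Newton's inequality $e_{k+1}e_{k-1}\le e_k^2$ give
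$$\frac{4^{-T}}{M^2}\le\frac{e_{k+1}e_{k-1}}{e_k^2}\le1\qquad(1\le k<M).\tag{4}$$

The network computes all the $e_k$ as follows. Two polynomials of degree at most $q$ can be multiplied with $2q+1$ products, by evaluation and interpolation at fixed real points. A balanced product tree therefore gives the coefficients of $\prod_i(1+a_iX)$ at cost $O(s\log 2s)$. Multiplication by the fixed polynomial $\prod_j(1+4^{-jT}X)$ is a linear operation and is free. The resulting coefficients are $e_0,\dots,e_M$.

**Step 2: one sweep through the list.** We compute numbers $u_0,\dots,u_M$ with
$$\tfrac12\le u_k\sqrt{e_k}\le1.\tag{5}$$
Start with $u_0=1$. To obtain $u_{k+1}$, form the prediction $v=M^{-1/2}$ if $k=0$, and $v=u_k^2u_{k-1}e_{k-1}$ if $k\ge1$. In the second case
$$v\sqrt{e_{k+1}}=(u_k^2e_k)\,\big(u_{k-1}\sqrt{e_{k-1}}\big)\sqrt{\frac{e_{k+1}e_{k-1}}{e_k^2}}\ \in\ \Big[\frac{2^{-T}}{8M},\,1\Big]$$
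by (4) and (5). The same inclusion holds for $k=0$, because $1\le e_1\le M$. With $T_*=T+\lceil\log 8M\rceil$, Lemma 2 shows that
$$u_{k+1}=v\,G_{T_*}(v^2e_{k+1})$$
satisfies (5).

**Step 3: back to the original order.** Compute
$$y_i=\sum_{k=1}^Mu_ku_{k-1}\frac{\partial e_k}{\partial a_i},\qquad i=1,\dots,s.$$
By (2) and (5), each term lies between 0 and $a_i^{-1/2}$. By (3) and (5), the term in which $k$ is the rank of $a_i$ is at least $a_i^{-1/2}/(4M)$. Thus
$$\frac1{4M}\le y_i\sqrt{a_i}\le M.\tag{6}$$

To bound the cost we use the Baur–Strassen theorem [16]: if a polynomial can be computed with $q$ products and free affine operations, then all its first partial derivatives can be computed together with $3q$ products. Apply it to $\sum_kc_ke_k$, with the $c_k$ as new independent variables, and then substitute $c_k=u_ku_{k-1}$. All the $y_i$ together cost $O(M+s\log2s)$.

**Step 4: switches.** Let $\xi_i=z_iy_i/(2M)$. By (6), $\xi_i$ lies in $[-1,1]$ and has the sign of $z_i$. If $|z_i|\ge2^{-n}$, then $|\xi_i|\ge1/(8M^2)$. Hence
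$$\theta_i=H_{1/(8M^2),\,2^{-n}}(\xi_i)$$
satisfies (1) for $z=z_i$. The switches cost $O(s\log n)$ in all.

**The count.** Fix $\delta>0$ and take $T=\lceil A\log n\rceil$, where $A$ is large in terms of $\delta$ only. Each of the $M$ stages of Step 2, together with its share of Step 3, costs
$$T+O(\log n+\log^2T)\le(1+\delta)T.$$
The total is at most
$$(1+\delta)\big(n+1+(s+1)T\big)+O(s\log n)=(1+\delta)n+O_\delta(s\log n).$$
If $s>n$, split the layer into $\lceil s/n\rceil$ groups of at most $n$ units. The additional groups contribute at most $(1+\delta)s$ to the first term, so the same bound holds.

For a network of depth $L$, apply the construction layer by layer. By (1) and the normalization, the inputs of every layer stay in $[-1,1]$, and the error grows by at most $2^{-n}$ per layer. The output error is at most $\Lambda L2^{-n}$.

In a binary tree, the layer at distance $j$ from the root has $r2^j$ units. At most $1+\log n$ layers have fewer than $n$ units. In every other layer the term $(1+\delta)n$ is absorbed by the second term. We have proved the following.

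**Theorem 2.** *For every $\delta>0$ there is a constant $C_\delta$ such that the following hold for all integers $n\ge2$ and $s\ge1$.*

1. *The values $|z_1|_+,\dots,|z_s|_+$ can be approximated simultaneously within $2^{-n}$ on $[-1,1]^s$ with $(1+\delta)n+C_\delta\,s\log n$ squarings.*

2. *If $f$ is a ramp network with $s$ units, depth $L$ and scale $\Lambda$, and $2^n\ge L\Lambda/\epsilon$, then*
$$Q_\epsilon(f)\le(1+\delta)Ln+C_\delta\,s\log n.$$

3. *If in addition $f$ is a binary tree network, then $Q_\epsilon(f)=O((s+n)\log n)$, with an absolute constant.*

**Remarks**

- The saving does not depend on affine operations being free. With fast Fourier multiplication, Step 1 takes $O(s\log^22s+M\log M)$ arithmetic operations per group. The Baur–Strassen theorem also holds, up to a constant factor, when all operations are counted. Part 1 therefore takes $O(n+s\log^2n)$ additions and multiplications in total.

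- The module that replaces a layer depends only on $s$, $n$ and $\delta$. It adds no parameters to be learned.

### 5.3 A deep network also pays for accuracy once

Theorem 2 starts the amplification afresh in each layer, because the inputs of a layer depend on earlier decisions. To remove the factor $L$ we use a single gain for the whole network.

The construction runs in rounds. In each round it evaluates the network with its current knowledge of the signs, and measures the inputs of the units whose sign is still undecided. If these are all small, the gain is increased by a large factor. Otherwise one of them is large enough for its sign to be trusted, and this can happen at most $s$ times. The same polynomial formulas handle both cases.

**Parameters.** Consider a normalized network with $s$ units, numbered in order of evaluation. Let $n\ge2$ and $T\ge4$ be integers, and put
$$K=72s,\qquad\alpha=\frac3K,\qquad\rho=\frac{2^{-n}}{9sK^s},$$
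$$J=s+1+\Big\lfloor\frac{\log(1/\rho)+3s}{T-3}\Big\rfloor,\qquad\eta=\frac{\alpha\rho}J.$$
Let $D(\xi)=H_{\alpha,\eta}(\xi-2\alpha)$. On $[-1/2,1/2]$ it takes values in $[0,1]$. It is at most $\eta$ for $\xi\le\alpha$ and at least $1-\eta$ for $\xi\ge3\alpha$.

**One round.** The state consists of a gain $\gamma$ and two numbers $p_i,\omega_i$ for each unit. Here $p_i$ is the extent to which unit $i$ is known to be active, and $\omega_i$ is the extent to which it is undecided. Initially $\gamma=1$, $p_i=0$ and $\omega_i=1$. The following three operations are repeated $J$ times.

1. Evaluate the network with each ramp replaced by multiplication by $p_i$. Call the resulting unit inputs $\hat z_i$. Compute
$$\hat v_i=K^{-i}\omega_i\hat z_i,\qquad\hat R^2=\rho^2+\sum_i\hat v_i^2.$$

2. Update the gain:
$$\gamma'=\frac\gamma4\,G_{T+1}\Big(\frac{\gamma^2\hat R^2+4^{-T}}4\Big).$$

3. With $\xi_i=\gamma'\hat v_i$, update
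$$p_i'=p_i+\omega_iD(\xi_i),\qquad\omega_i'=\omega_i\big(1-D(\xi_i)\big)\big(1-D(-\xi_i)\big).$$

After the last round, evaluate the network once more as in operation 1 and return its output. Only $\hat R^2$ is computed; its positive square root $\hat R$ appears in the analysis alone.

**Invariants.** Fix an input $x$, and let $z_i$ be the true unit inputs. Define
$$v_i=K^{-i}\omega_iz_i,\qquad R=\Big(\rho^2+\sum_iv_i^2\Big)^{1/2}.$$
We claim that after $k\le J$ rounds:

- (a) $p_i,\omega_i\ge0$ and $p_i+\omega_i\le1$;
- (b) $p_i\le k\eta$ if $z_i\le0$, and $p_i+\omega_i\ge1-k\eta$ if $z_i>0$;
- (c) $0<\gamma R\le1$.

These hold initially. Suppose they hold after $k$ rounds. By (a) and (b), $p_i$ is within $\omega_i+J\eta$ of the indicator of $z_i>0$. Therefore
$$\big|p_i\hat z_i-|z_i|_+\big|\le|\hat z_i-z_i|+\omega_i|z_i|+J\eta.$$
By the normalization, $|\hat z_i-z_i|$ is at most the largest error in the output of an earlier unit. Induction on $i$ gives
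$$|\hat z_i-z_i|\le\sum_{j<i}\big(\omega_j|z_j|+J\eta\big),\qquad\big|p_i\hat z_i-|z_i|_+\big|\le\sum_{j\le i}\big(\omega_j|z_j|+J\eta\big).\tag{7}$$
We have $\omega_j|z_j|\le K^jR$ and $sJ\eta\le\rho\le R$. It follows that
$$|\hat v_i-v_i|\le\frac R{K-1}+\frac RK\le\alpha R,\qquad|\hat R-R|\le\sqrt s\,\alpha R\le\frac R{24}.\tag{8}$$

Consider the next round. By (c) and (8), the argument of $G_{T+1}$ lies in $[4^{-T-1},1]$. Lemma 2 gives
$$\frac{\gamma}{4\sqrt{\gamma^2\hat R^2+4^{-T}}}\le\gamma'\le\frac{\gamma}{2\sqrt{\gamma^2\hat R^2+4^{-T}}}.\tag{9}$$
Thus $\gamma'\hat R\le1/2$, so $|\xi_i|\le1/2$ and $\gamma'R\le1$. The values of $D$ in operation 3 then lie in $[0,1]$, which preserves (a) and gives $\omega_i'\le\omega_i$. In particular $R$ does not increase, and (c) is preserved.

By (8) we also have
$$|\xi_i-\gamma'v_i|\le\alpha.\tag{10}$$
If $z_i\le0$, then $\xi_i\le\alpha$, so $p_i$ increases by at most $\eta$. If $z_i>0$, then $-\xi_i\le\alpha$, so $p_i+\omega_i$ decreases by at most $\eta$. This preserves (b) and proves the claim.

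**Progress.** We show that $R\le8\rho$ after the last round. Suppose not. Then $R>8\rho$ throughout, and so $\gamma'\rho<1/8$ in every round.

Call a round *long* if $\gamma\hat R\le2^{-T}$, and *short* otherwise. By (9), a long round has $\gamma'\ge2^{T-3}\gamma$. A short round has $\gamma'\ge\gamma/8$ and $(\gamma'\hat R)^2\ge1/32$.

In a short round, therefore, $\sum_i\xi_i^2\ge1/64$. Some unit then has $|\xi_i|\ge1/(8\sqrt s)\ge3\alpha$, and for this unit $\omega_i'\le\eta$. Before the round it had $\omega_i>\eta$, since otherwise (10) would give $|\xi_i|\le\eta/\rho+\alpha\le2\alpha$. As $\omega_i$ never increases, there are at most $s$ short rounds.

There are thus more than $(\log(1/\rho)+3s)/(T-3)$ long rounds, and the final gain exceeds $1/\rho$. This contradicts (c), because $R\ge\rho$.

So $R\le8\rho$ at the end. By (7), the error of the returned output is at most
$$\Lambda\,(8sK^s\rho+\rho)\le\Lambda2^{-n}.$$

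**The count.** We have $\log(1/\rho)=n+O(s\log2s)$ and $\log\log(1/\eta)=O(\log(s+n))$. By Lemmas 1 and 2, one round costs
$$T+O\big(\log^2T+s\log(s+n)\big).$$
Take $T=\lceil As\log(s+n)\rceil$, with $A$ large in terms of $\delta$ only. Then a round costs at most $(1+\delta)(T-3)$. Multiplying by $J$ and adding the final evaluation proves the following.

**Theorem 3.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. Let $f$ be a ramp network of any depth, with $s\ge1$ units and scale $\Lambda$, and let $n\ge2$ be an integer with $2^n\ge\Lambda/\epsilon$. Then*
$$Q_\epsilon(f)\le(1+\delta)n+C_\delta\,s^2\log(s+n).$$

## 6 How sparse can the polynomial be?

### 6.1 The leading term is exact

We use Bernstein's theorem [5]: there is an absolute constant $c_0>0$ such that every polynomial of degree at most $N$, where $N\ge1$, differs from $|t|$ by at least $c_0/N$ somewhere on $[-1,1]$. The lower bounds of this subsection hold even if a unit may multiply two different affine functions of the input and the earlier units.

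Suppose the ramp network $f$ is not affine on the cube. Then on some segment, parametrized by $t\in[-1,1]$, it equals an affine function plus $\kappa|t|$ with $\kappa\ne0$. A network of cost $Q$ has degree at most $2^Q$, so
$$Q_\epsilon(f)\ge\log(c_0|\kappa|/\epsilon).$$
Theorem 3 matches this to leading order as $\epsilon\to0$, since $\delta$ is arbitrary.

For the dependence on the number of ramps, consider
$$F_s(x)=\sum_{i=1}^s|x_i|_+ .$$
Take any network of $Q$ products on $\mathbb R^s$. Suppose its first $j$ units are affine on a linear subspace. One factor of the next unit is then constant on a further subspace of codimension at most one, and on that subspace this unit is affine too.

We can thus find a line $\{tv\}$, with $\|v\|_\infty=1$, on which the first $\min(Q,s-1)$ units are affine. On this line all outputs have degree at most $2^{\max(0,Q-s+1)}$. But $F_s(tv)$ is a linear function plus $\frac12\|v\|_1|t|$, and $\|v\|_1\ge1$. Likewise, if $|v_i|=1$, then $|tv_i|_+$ is a linear function plus $\frac12|t|$. Bernstein's theorem applies in both cases, and we obtain the following.

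**Theorem 4.**

1. *If $f$ is computed by a ramp network and is not affine on $[-1,1]^d$, then*
$$\lim_{\epsilon\to0}\frac{Q_\epsilon(f)}{\log(1/\epsilon)}=1.$$

2. *Let $\epsilon<c_0/2$. Approximating $F_s$ within $\epsilon$ on $[-1,1]^s$, or approximating its $s$ terms simultaneously within $\epsilon$, costs at least $s-1+\log\big(c_0/(2\epsilon)\big)$.*

The function $F_s$ has depth one and scale $s$. When $s$ is a power of two, it is also a binary tree network with $r=2$ and the same scale. For small $\epsilon$, Theorem 2 is therefore optimal in the worst case up to a factor $O(\log n)$, both for bounded depth and for binary trees with bounded $r\ge2$. For a single layer with $s=o(n/\log n)$, even its leading constant is optimal.

### 6.2 Unrelated inputs must be mixed

Since $F_s$ is a sum of functions of one variable, one might expect a polynomial of the same form to be the cheapest approximation. It is not, however cleverly it is evaluated.

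Suppose $P(x)=\sum_ip_i(x_i)$ is within $\epsilon\le c_0/4$ of $F_s$. Fixing all variables but one shows that $\deg p_i\ge c_0/(2\epsilon)$. For generic constants $\tau_i$, the system $p_i'(x_i)=\tau_i$, $i=1,\dots,s$, has exactly $\prod_i(\deg p_i-1)$ complex solutions.

Strassen's degree bound [15] states that a polynomial system computed with $q$ products has at most $2^q$ solutions, provided it has finitely many. By the Baur–Strassen theorem, $q$ can be taken to be three times the cost of $P$. This gives:

**Proposition 1.** *For $\epsilon\le c_0/4$, every polynomial of the form $\sum_ip_i(x_i)$ that is within $\epsilon$ of $F_s$ costs at least $\frac s3\log\big(c_0/(4\epsilon)\big)$.*

At $\epsilon=2^{-s}$, for example, these polynomials cost $\Omega(s^2)$, whereas Theorem 2 gives $Q_\epsilon(F_s)=O(s\log s)$.

### 6.3 Squares cannot share their cost

The opposite simulation behaves differently, by the standard argument of counting linear pieces (see [18] for one variable). A ramp network with $s$ units is affine on each of at most $2^s$ convex sets covering the cube, one for each pattern of signs.

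Suppose such a network is within $\epsilon$ of $\|x\|_2^2$. If $x$ and $y$ lie in the same set, comparing the values at $x$, $y$ and their midpoint gives $\|x-y\|_2^2/4\le2\epsilon$. Each set therefore has volume at most $(8\epsilon)^{d/2}$, and $2^s(8\epsilon)^{d/2}\ge2^d$.

**Proposition 2.** *The function $\sum_{i=1}^dx_i^2$ costs $d$ squarings, but a ramp network of any depth that approximates it within $\epsilon$ on $[-1,1]^d$ has at least $\frac d2\log\big(1/(2\epsilon)\big)$ units.*

## 7 Remarks on sparsity and the choice of nonlinearity

- *The conjecture.* If a target $g$ is within $\epsilon$ of a ramp network, then Theorems 2 and 3 bound $Q_{2\epsilon}(g)$. No comparison with a shallow network is needed. The weights enter only through $\log\Lambda$. We do not obtain a bound independent of the weights.

- *Other meanings of sparsity.* The memo [1] also mentions trees of products and powers, and polynomials with few monomials. Our constructions reuse intermediate values, so they are not trees. Counting monomials would make the conjecture false. The $k$-fold tent map on $[0,1]$ takes $O(k)$ ramps in a deep network and exponentially many in a shallow one [19]. It crosses the level $1/2$ at $2^k$ points, so by Descartes' rule of signs any polynomial within $1/3$ of it has at least $2^k$ monomials.

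- *Independence of the nonlinearity.* This holds more strongly in one direction than in the other. In a layer with inputs in $[-1,1]$ and width at least $\log(1/\epsilon)$, each ramp costs $O(\log\log(1/\epsilon))$ squares. Each square costs $\Omega(\log(1/\epsilon))$ ramps at every width.

- *Numerical range.* The results concern representation in exact real arithmetic. The numbers $u_k$ of Section 5.2 can be exponentially large in $n^2$, and we make no claim about numerical stability or training.

- *What remains open.* We do not know whether the factor $\log n$ per ramp in Theorem 2 is necessary. Nor do we know whether the term $s^2\log(s+n)$ in Theorem 3 can be made nearly linear in $s$.
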